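\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{\textbf{Sharp Limits on Tuning a Bayesian Nonparametric Test for Multivariate Normality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normality test of Al-Labadi, Fazeli Asl and Saberi puts a Dirichlet process prior with concentration $a$ on the law of the squared Mahalanobis distances. It finds evidence against normality when the data lower the probability of an Anderson-Darling ball, of prior probability $p_0$, around the chi-square law. The smallest departure that it can detect uniformly, with the best choice of $p_0$, is determined here. The dimension is fixed, the standardized density is at most a fixed multiple of the normal density, $a\ge1$, $p_0\le1/2$, and both $a$ and $\log(1/p_0)$ are at most $n/(\log n)^8$. In the square root of the Anderson-Darling distance, the boundary is asymptotic to $1.24\ldots\times\{\log(n/a^3)/n\}^{1/3}$ if $a^3/n\to0$, and to $\{2\pi^2/(an)\}^{1/4}$ if $a^3/n\to\infty$. Choosing $p_0$ from the data can improve only the constant. The proof rests on sharp logarithmic small ball asymptotics for the Dirichlet process.

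\vspace{9pt}\noindent\textsc{Keywords:} Anderson-Darling distance, Dirichlet process, Mahalanobis distance, Relative belief ratio, Separation rate, Small ball probability.
\end{abstract}

\section{Introduction}
A Bayesian test of normality can report evidence in favor of the normal model. To interpret such a report, one needs to know how far from normal the population may be when it is issued. This paper answers that question for the test of Al-Labadi, Fazeli Asl and Saberi \cite{AFS}, and shows how much the answer can be improved by tuning.

Several Bayesian nonparametric tests of fit are available. Carota and Parmigiani \cite{CP} showed that the discreteness of the Dirichlet process distorts Bayes factors. Tokdar and Martin \cite{TM} tested normality against Dirichlet process mixtures. Al-Labadi and Evans \cite{AE} compared the posterior and prior probabilities of a Cram\'er-von Mises ball around the model. The test in \cite{AFS} applies this idea to the Mahalanobis distances with the Anderson-Darling distance, and a copula version appears in \cite{AFS2}. Its consistency is referred to Proposition 6 of \cite{AE}, which concerns a fixed ball and a fixed population. As noted in \cite{AE}, alternatives inside that ball are eventually accepted.

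Rates are known for other Bayesian procedures. Salomond \cite{Sal} derived separation rates for tests that apply a calibrated threshold to the posterior of a distance. Rubin and Sethuraman \cite{RS} and Polson et al.\ \cite{PSZ} found that Bayes risk calibration leads to the scale $\sqrt{\log n/n}$ when the prior mass near the null decays polynomially. We know of no corresponding rate for the tests in \cite{AE,AFS}.

The test has two tuning parameters, the concentration $a$ and the radius $\ep$ of the ball. It is natural to let $\ep$ shrink with $n$. But a smaller ball has smaller prior probability, and the data can raise that probability even when the truth lies well outside the ball, much as in Lindley's paradox \cite{Lin}. For fixed $a$, a Dirichlet process needs about $1/\ep$ comparable atoms to enter the ball, which has probability $\exp\{-\Theta(\ep^{-1}\log(1/\ep))\}$. A smooth departure of size $\Delta$ reduces the posterior probability by a factor of only $\exp\{-O(n\Delta^2)\}$. Detection therefore requires both $\Delta\gtrsim\ep$ and $n\Delta^2\gtrsim\ep^{-1}\log(1/\ep)$, which forces a cube-root rate.

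Theorem \ref{main} makes this exact. For standardized densities bounded by a multiple of the normal density, and over the range of tunings \eqref{adm}, the best detection boundary is
\begin{equation}\label{rates}
\rho_n\sim
\begin{cases}
\left(\dfrac{9\kappa}{4}\,\dfrac{\log(n/a^3)}{n}\right)^{1/3}, & a^3/n\to0,\\[3mm]
\left(\dfrac{2\pi^2}{an}\right)^{1/4}, & a^3/n\to\infty,
\end{cases}
\qquad
\kappa=\sqrt{\frac{B(2/3,2/3)^3}{12}}=0.849\ldots,
\end{equation}
where $B$ is the beta function. The constants do not depend on the dimension. Raising $a$ from $1$ to $n^{1/3}$ gains only a logarithmic factor, and a boundary of order $n^{-1/2+o(1)}$ requires $a=n^{1-o(1)}$. The ordinary Anderson-Darling statistic of the same distances has such a boundary, so the loss comes from the comparison with the prior.

The main tool is Theorem \ref{small}, on the prior probability of a small ball. The closest earlier result is due to Aurzada and Dereich \cite[Example 2.5]{AuD}. They found the order $\ep^{-1}\log(1/\ep)$ of the small ball exponent for a fixed gamma process with negative drift in the uniform norm. Theorem \ref{small} treats the normalized process in a norm with singular weight, lets $a$ vary, and gives the exact constant on both sides of a transition at $a\ep\asymp1$. Its proof uses the block decomposition familiar from Mogul'skii \cite{Mog} and the optimal quantizer density of Panter and Dite \cite{PD}.

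Sections 2 and 3 define the test and collect facts about the Dirichlet process. Section 4 gives the results on the two distances. Section 5 establishes the detection boundary, Section 6 considers the cost of simulation, and Section 7 concludes. The longer proofs are in the appendices.

\section{Relative belief inferences}
Fix $m\ge1$. Let $Y_1,\ldots,Y_n$ be a sample from a law $F$ on $\mathbb R^m$, with sample mean $\bar Y$ and sample covariance matrix $S$. Let $F_{(m)}$ be the chi-square cdf with $m$ degrees of freedom, and put
\[
x_i=F_{(m)}\big((Y_i-\bar Y)^TS^{-1}(Y_i-\bar Y)\big),\qquad 1\le i\le n.
\]
Write $G_n$ for the empirical distribution of $x=(x_1,\ldots,x_n)$. A distribution and its cdf are denoted by the same letter. Set
\[
U(t)=t,\qquad w(t)=\frac1{t(1-t)},\qquad \|f\|^2=\int_0^1f(t)^2w(t)\,dt.
\]
After transformation by $F_{(m)}$, the prior in \cite{AFS} is the Dirichlet process $\Pi_a=DP(aU)$, the posterior is $\Pi_a(\cdot\,|\,x)=DP(aU+nG_n)$, and the Anderson-Darling distance from the null is $\|P-U\|^2$.

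Define
\[
\ell_a(\ep)=-\log\Pi_a(\|P-U\|\le\ep),\qquad
\ell_a(\ep\,|\,x)=-\log\Pi_a(\|P-U\|\le\ep\,|\,x).
\]
The ball has prior probability $p_0=e^{-\ell_a(\ep)}$, and its relative belief ratio \cite{Ev} is
\[
RB(a,\ep)=\exp\{\ell_a(\ep)-\ell_a(\ep\,|\,x)\}.
\]
A value above one is evidence for normality, and a value below one is evidence against it. Algorithm B of \cite{AFS} estimates this ratio by simulation, and the examples there use $p_0=0.05$ and $1\le a\le15$. We study the ratio itself, free of simulation error. A tuning $(a,\ep)$ is called \emph{allowed} if
\begin{equation}\label{adm}
1\le a\le n_*,\qquad e^{-n_*}\le p_0\le\tfrac12,\qquad\text{where } n_*=n/(\log n)^8.
\end{equation}

Throughout, $c$ and $C$ are positive constants that may change from line to line, $u\asymp v$ means $cv\le u\le Cv$, and $\delta_n=(\log n)/\sqrt n$.

\section{Dirichlet process}
The facts in this section are standard; see Ferguson \cite{Fer} for the construction. Let $\alpha$ be a measure on $(0,1)$ with finite total mass $A\ge1$. Then $P\sim DP(\alpha)$ can be written as $\gamma/|\gamma|$, where the gamma process $\gamma$ satisfies
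\begin{equation}\label{lap}
E\exp\Big(-\int f\,d\gamma\Big)=\exp\Big(-\int\log(1+f)\,d\alpha\Big)
\end{equation}
for bounded $f$ with $\inf f>-1$. The total mass $|\gamma|$ is gamma$(A,1)$ and independent of $P$. If $\alpha=aU$, the jump sizes of $\gamma$ form a Poisson process with intensity $ay^{-1}e^{-y}dy$. For every total mass $A>0$, the variable $P(t)$ has mean $\bar G(t)=\alpha((0,t])/A$ and variance $\bar G(t)(1-\bar G(t))/(A+1)$. If $P\sim DP(aU)$ and $a\to\infty$, then $\sqrt a(P-U)$ converges in law in $L^2[0,1]$ to a Brownian bridge $\mathbb B$, by Donsker's theorem for the gamma process.

Let $0=t_0<\cdots<t_N=1$. Put $I_j=(t_{j-1},t_j]$, $h_j=t_j-t_{j-1}$, $\alpha_j=\alpha(I_j)$ and $p_j=P(I_j)$. The processes
\[
P_j(u)=P((t_{j-1},t_{j-1}+uh_j])/p_j,\qquad 0\le u\le1,
\]
are Dirichlet processes, independent of one another and of $(p_1,\ldots,p_N)$. Under the prior, $P_j\sim DP(ah_jU)$. With $X=P-U$,
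\begin{equation}\label{cell}
X(t_{j-1}+uh_j)=(1-u)X(t_{j-1})+uX(t_j)+p_j\{P_j(u)-u\}.
\end{equation}
The density of $(X(t_1),\ldots,X(t_{N-1}))$ is the Dirichlet density $\Gamma(A)\prod_jp_j^{\alpha_j-1}/\Gamma(\alpha_j)$. Since $\Gamma(y)\asymp y^ye^{-y}/\min(y,\sqrt y)$ and $\log y\le y-1$ for all $y>0$, this density is at least
\begin{equation}\label{dens}
\frac{c^N}{\sqrt A}\,\prod_{j=1}^N\frac{\min(\alpha_j,\sqrt{\alpha_j})}{p_j}\;
\exp\Big\{-\sum_{j=1}^N\frac{(\alpha_j-Ap_j)^2}{Ap_j}\Big\}.
\end{equation}

\section{The two distances}
\subsection{Anderson-Darling distance}
The prior mean and variance of $\|P-U\|^2$ were computed in \cite{AFS}. The detection boundary depends on its lower tail.

\begin{theorem}\label{small}
Let $a\ge1$ and $\ep>0$ vary so that $a\ep^2\to0$.
\begin{enumerate}
\item[$i.$] If $a\ep\to0$, then $\ell_a(\ep)\sim\dfrac{\kappa}{\ep}\log\dfrac1{a\ep}$.
\item[$ii.$] If $a\ep\to\infty$, then $\ell_a(\ep)\sim\dfrac{\pi^2}{8a\ep^2}$.
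\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The constant $\pi^2/8$ is the classical one for the Brownian bridge \cite{AD}. Thus the Gaussian exponent stays valid down to $\ep$ of order $1/a$. Below that scale it is replaced by the cost of producing $\kappa/\ep$ atoms. Both orders are captured by
\[
L_a(\ep)=\frac1\ep\log\Big(1+\frac1{a\ep}\Big).
\]
This function decreases in $a$. Also, $\ep L_a(\ep)$ decreases in $\ep$, while $\ep^2L_a(\ep)$ increases.

\begin{corollary}\label{order}
There is $c_0>0$ such that $\ell_a(\ep)\asymp L_a(\ep)$, with absolute constants, whenever $a\ge1$ and $a\ep^2\le c_0$.
\end{corollary}
\begin{proof}
Theorem \ref{small} holds along all sequences. Hence there is $M>1$ such that (i) holds within a factor $2$ when $a\ep\le1/M$, and (ii) holds within a factor $2$ when $a\ep\ge M$ and $a\ep^2\le1/M$. Take $c_0=M^{-5}$. In the remaining case $1/M<a\ep<M$ we have $a\ge M^3$. Then $\ell_a(\ep)$ lies between $\ell_a(M/a)$ and $\ell_a(1/(Ma))$, both of which are of order $a\asymp L_a(\ep)$.
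\end{proof}

\subsection{Mahalanobis distance}
Fix $K>1$, and let $\phi_m$ be the standard normal density on $\mathbb R^m$. Let $\mathcal F_K$ be the class of laws $F$, with mean $\mu$ and nonsingular covariance $\Sigma$, for which $Z=\Sigma^{-1/2}(Y-\mu)$ has a density $f_Z\le K\phi_m$. Let $G_F$ be the cdf of $F_{(m)}(|Z|^2)$, and put
\[
\Delta(F)=\|G_F-U\|.
\]
Thus $\Delta(F)^2$ is the Anderson-Darling distance between $F_{(m)}$ and the law of the squared population Mahalanobis distance. It vanishes for normal $F$, and it measures the kind of departure that the test is built to find. The next lemma controls the effect of estimating $\mu$ and $\Sigma$.

\begin{lemma}\label{data}
There are constants $C$ and $C_0\ge2$, depending only on $m$ and $K$, and events $\Omega_n$ whose probability tends to one uniformly over $F\in\mathcal F_K$, on which the following hold.
\begin{enumerate}
\item[$i.$] Every $x_i$ lies in $J_n=(n^{-C_0},1-n^{-C_0})$.
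\item[$ii.$] $\|G_n-G_F\|\le C\delta_n$.
\item[$iii.$] If $|f_Z/\phi_m-1|\le\vartheta$, where $\delta_n\sqrt{\log n}\le\vartheta\le1$, then every interval $I\subset(0,1)$ satisfies
\[
\big|G_n(I)-|I|\big|\le C\Big(\vartheta|I|+\sqrt{\frac{|I|\log n}n}+\frac{\log n}n\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

By (ii), the test that rejects when $\|G_n-U\|>C\delta_n$ has vanishing errors, uniformly over $F\in\mathcal F_K$ with $\Delta(F)>2C\delta_n$. This is the benchmark mentioned in the introduction.

The hardest direction for the relative belief test will turn out to be
\[
\psi_0(t)=\sqrt6\,t(1-t),\qquad \|\psi_0\|=1,\qquad\int_0^1\psi_0'^{\,2}=2.
\]
No population has $G_F=U+\Delta\psi_0$ with $\Delta>0$, because standardization forces $E|Z|^2=m$. However, this constraint is not continuous in the Anderson-Darling norm, and it can be restored by a correction of arbitrarily small norm. This is why $m$ does not appear in \eqref{rates}.

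\begin{lemma}\label{alt}
For every $\sigma>0$ there is $g\in C^\infty[0,1]$, with $g(0)=g(1)=0$, $\|g\|=1$ and $\|g-\psi_0\|\le\sigma$, that has the following property. For all small $\Delta>0$,
\[
\phi_m(z)\big\{1+\Delta g'\big(F_{(m)}(|z|^2)\big)\big\}
\]
is the density of a spherical law $F=F_{g,\Delta}\in\mathcal F_K$ with identity covariance and $G_F=U+\Delta g$.
\end{lemma}
\begin{proof}
Let $q=F_{(m)}^{-1}$. Under the displayed density, $E|Z|^2=m+\Delta\int qg'$. By spherical symmetry it suffices to arrange $\int qg'=0$. The chi-square hazard rate tends to $1/2$, so $q'(t)\sim2/(1-t)$ as $t\to1$, and $\int q'^{\,2}/w=\infty$. The functional $\chi\mapsto\int q\chi'=-\int q'\chi$ on $C_c^\infty(0,1)$ is therefore unbounded in $\|\cdot\|$. Hence there are functions $\chi$ of arbitrarily small norm with $\int q\chi'=-\int q\psi_0'$. Take $g=(\psi_0+\chi)/\|\psi_0+\chi\|$.
\end{proof}

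\section{The detection boundary of the test}
Fix a sequence $1\le a_n\le n_*$, and define
\begin{equation}\label{rho}
\rho_n=\inf_{\ep>0}\Big\{\ep+\sqrt{\ell_{a_n}(\ep)/n}\Big\}.
\end{equation}
The first term is the radius of the ball. The second is the distance outside the ball at which its posterior probability, in the hardest direction, falls to its prior probability. Let $r_n$ be the solution of $nr_n^2=L_{a_n}(r_n)$.

\begin{lemma}\label{rate}
We have $\rho_n\asymp r_n$, and \eqref{rates} holds with $a=a_n$. Any $\ep$ for which the expression in \eqref{rho} is at most $2\rho_n$ satisfies $\ep\asymp\rho_n$, and $\ep\asymp\rho_n$ implies $\ell_{a_n}(\ep)\asymp n\rho_n^2$. Moreover,
\begin{equation}\label{size}
c\,\delta_n\log n\le\rho_n\le C\min\big\{(\log n/n)^{1/3},(a_nn)^{-1/4}\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Write $a=a_n$. Since $L_a(\ep)\le1/(a\ep^2)$, we have $r_n\le(an)^{-1/4}$ and $ar_n^2\to0$. Thus Corollary \ref{order} applies when $\ep=O(r_n)$. By the monotonicity properties of $L_a$, it gives $\ell_a(\ep)\asymp nr_n^2$ for $\ep\asymp r_n$, and $\ell_a(\ep)\ge cnr_n^3/\ep$ for $\ep\le r_n$. Hence $\rho_n\asymp r_n$, and near minimizers have this order.

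The equation for $r_n$ reads $(ar_n)^3/\log(1+1/(ar_n))=a^3/n$. If $a^3/n\to0$, then $ar_n\to0$ and $\log(1/(ar_n))\sim\Lambda:=\frac13\log(n/a^3)$. By Theorem \ref{small}(i),
\[
\rho_n\sim\min_\ep\big\{\ep+\sqrt{\kappa\Lambda/(n\ep)}\big\}=3\{\kappa\Lambda/(4n)\}^{1/3}.
\]
If $a^3/n\to\infty$, then $ar_n\to\infty$, and Theorem \ref{small}(ii) gives
\[
\rho_n\sim\min_\ep\big\{\ep+\pi/(\ep\sqrt{8an})\big\}=\{2\pi^2/(an)\}^{1/4}.
\]
Finally, $r_n$ decreases in $a$, so the remaining bounds in \eqref{size} follow from the cases $a=1$ and $a=n_*$.
\end{proof}

The next lemma estimates the posterior probability of the ball. Parts (ii) and (iii) have matching constants when $\psi=\psi_0$. Part (iv) treats balls smaller than the sampling error.

\begin{lemma}\label{post}
There is a constant $C_1$ such that the following hold on $\Omega_n$ for large $n$, uniformly over $F\in\mathcal F_K$ and $1\le a\le a_n$.
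\begin{enumerate}
\item[$i.$] If $\ep\ge\Delta(F)+C_1\delta_n$, then $\ell_a(\ep\,|\,x)=o(1)$.
\item[$ii.$] If $\ep\asymp s\asymp\rho_n$ and $\Delta(F)\ge\ep+s$, then $\ell_a(\ep\,|\,x)\ge(1-o(1))ns^2$.
\item[$iii.$] Fix $\psi\in C^2[0,1]$ with $\psi(0)=\psi(1)=0$. If $\Delta(F)\le\rho_n$, $0\le s\le\rho_n$ and $\ep\ge\|G_F-U-s\psi\|+C_1\delta_n$, then
\[
\ell_a(\ep\,|\,x)\le(1+o(1))\frac{ns^2}2\int_0^1\psi'^{\,2}+1.
\]
\item[$iv.$] Suppose $|f_Z/\phi_m-1|\le\vartheta$, where $\vartheta\ge\delta_n\sqrt{\log n}$. If $N$ is an integer with $n\vartheta^2\le N\le n/(\log n)^2$, and $\ep\ge C_1\delta_n/\sqrt N$, then $\ell_a(\ep\,|\,x)\le CN\log n$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

It follows that making the radius much smaller than $\rho_n$ does not help.

\begin{lemma}\label{tiny}
Let $g$ be as in Lemma \ref{alt}. There is $b\in(0,1]$, depending only on $g$, with the following property. Fix $\zeta\in(0,1]$ and let $F=F_{g,\zeta\rho_n}$. Then, on $\Omega_n$ and for large $n$, $RB(a,\ep)\ge p_0^{-1/2}$ for all allowed tunings with $a\le a_n$ and $\ep\le b\rho_n$.
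\end{lemma}
\begin{proof}
We must show that $\ell_a(\ep\,|\,x)\le\ell_a(\ep)/2$. By Corollary \ref{order}, $\ell_a(\ep)\ge cL_{a_n}(\ep)$.

Suppose first that $\ep\ge C_1\delta_n$. Lemma \ref{post}(iii), with $\psi=g$ and $s=\zeta\rho_n$, gives $\ell_a(\ep\,|\,x)\le n\rho_n^2\int g'^{\,2}$. For small $b$ we have $\ep\le r_n$, so $L_{a_n}(\ep)\ge nr_n^3/\ep\ge(c/b)n\rho_n^2$. The claim follows if $b$ is small enough.

Now suppose that $\ep<C_1\delta_n$. By \eqref{adm}, $n_*\ge\ell_a(\ep)\ge cL_{n_*}(\ep)$, which forces $\ep\ge c/n_*$. Put $\vartheta=\rho_n\sup|g'|$ and $N=\lceil n\vartheta^2+C_1^2\delta_n^2/\ep^2\rceil$. By \eqref{size}, Lemma \ref{post}(iv) applies. Thus
\[
\ell_a(\ep\,|\,x)\le Cn\rho_n^2\log n+C\frac{(\log n)^3}{n\ep^2},
\qquad
\ell_a(\ep)\ge c\min\Big(\frac1\ep,\frac1{a_n\ep^2}\Big).
\]
The term $(\log n)^3/(n\ep^2)$ is negligible beside this minimum, because $n\ep$ and $n/a_n$ are at least $c(\log n)^8$. For the other term, \eqref{size} gives
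\[
n\rho_n^2\log n\le C\min\big\{n^{1/3}(\log n)^2,\sqrt{n/a_n}\,\log n\big\}.
\]
This is negligible beside both $1/\ep\ge c\sqrt n/\log n$ and $1/(a_n\ep^2)\ge cn/(a_n(\log n)^2)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Fix $m\ge1$, $K>1$ and $\tau\in(0,1/2)$. Let $1\le a_n\le n_*$, and let $\rho_n$ be given by \eqref{rho}, so that \eqref{rates} holds.
\begin{enumerate}
\item[$i.$] For every nonrandom sequence of allowed tunings $(a_n,\ep_n)$, there are spherical laws $F_n\in\mathcal F_K$, with $\Delta(F_n)\ge(1-\tau)\rho_n$ for large $n$, under which
\[
RB(a_n,\ep_n)\ge p_0^{-\tau}>1
\]
with probability tending to one.
\item[$ii.$] There are nonrandom tunings $(a_n,\ep_n)$, allowed for large $n$, such that $RB(a_n,\ep_n)\to\infty$ in probability under normality, and $RB(a_n,\ep_n)\to0$ in probability uniformly over $F\in\mathcal F_K$ with $\Delta(F)\ge(1+\tau)\rho_n$.
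\item[$iii.$] There are $c_m>0$ and spherical laws $F_n\in\mathcal F_K$, with $\Delta(F_n)=c_m\rho_n$ for large $n$, under which, with probability tending to one,
\[
RB(a,\ep)\ge p_0^{-1/2}>1\quad\text{for all allowed $(a,\ep)$ with $a\le a_n$ simultaneously.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We work on $\Omega_n$ with $n$ large. Fix one function $g_1$ from Lemma \ref{alt}, and let $b$ be its constant in Lemma \ref{tiny}. Whenever Lemma \ref{post}(i) applies, $RB\ge(1-o(1))/p_0\ge p_0^{-1/2}$, since $p_0\le1/2$.

To prove (iii), take $F_n=F_{g_1,b\rho_n/2}$. Lemma \ref{tiny} covers $\ep\le b\rho_n$. Lemma \ref{post}(i) covers $\ep>b\rho_n$, because $\delta_n=o(\rho_n)$.

To prove (i), write $\ep=\ep_n$ and $\ell=\ell_{a_n}(\ep)$. For those $n$ with $\ep\le b\rho_n$, take $F_n=F_{g_1,\rho_n}$ and apply Lemma \ref{tiny}. For the others, take $F_n=F_{g_2,(1-\tau)\rho_n}$, where $g_2$ is given by Lemma \ref{alt} with $\sigma=\tau b/2$. If $\ep\ge\rho_n$, Lemma \ref{post}(i) applies. If $b\rho_n<\ep<\rho_n$, put $s=(1-\tau)(\rho_n-\ep)$. Then
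\[
\|G_{F_n}-U-s\psi_0\|\le\tau b\rho_n/2+(1-\tau)\ep\le(1-\tau/2)\ep\le\ep-C_1\delta_n.
\]
By \eqref{rho}, $ns^2\le(1-\tau)^2\ell$, and $\ell\asymp n\rho_n^2\to\infty$ by Lemma \ref{rate}. Lemma \ref{post}(iii) with $\psi=\psi_0$ now gives $\ell_{a_n}(\ep\,|\,x)\le(1-\tau)\ell$, as required.

To prove (ii), choose $\ep=\ep_n$ with $\ep+\sqrt{\ell/n}\le(1+\tau/2)\rho_n$. By Lemma \ref{rate}, $\ep\asymp\rho_n$ and $\ell\asymp n\rho_n^2$, so this tuning is allowed and $p_0\to0$. Under normality $\Delta(F)=0$, and Lemma \ref{post}(i) gives $RB\to\infty$. If $\Delta(F)\ge(1+\tau)\rho_n$, apply Lemma \ref{post}(ii) with $s=\sqrt{\ell/n}+\tau\rho_n/2$. It gives $\log RB\le\ell-(1-o(1))ns^2\to-\infty$.
\end{proof}

Part (iii) addresses the advice in \cite{AFS} to try several values of $a$. If these values stay in a bounded subset of $[1,\infty)$, there are alternatives at distance of order $(\log n/n)^{1/3}$ for which all of them favor normality, at every allowed $p_0$. No rule for selecting among these tunings from the data can avoid this.

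\section{Computational cost}
For fixed $a$, the optimal tuning has $\log(1/p_0)\asymp n^{1/3}(\log n)^{2/3}$. Algorithm B of \cite{AFS} locates the ball by sampling from the prior, so it needs at least of order $1/p_0$ draws. If $1/p_0$ may grow only polynomially, the blind zone of the test is far larger.

\begin{corollary}\label{mc}
Fix $a\ge1$, $k>0$ and $\tau\in(0,1)$. With probability tending to one, uniformly over $F\in\mathcal F_K$ with
\[
\Delta(F)\le(1-\tau)\frac{\kappa\log\log n}{k\log n},
\]
we have $RB(a,\ep)>1$ for all $\ep$ with $n^{-k}\le p_0\le1/2$.
\end{corollary}
\begin{proof}
By Theorem \ref{small}(i) and monotonicity, $\ell_a(\ep)\le k\log n$ implies that $\ep\ge(1-\tau/2)\kappa\log\log n/(k\log n)$ for large $n$. Apply Lemma \ref{post}(i).
\end{proof}

\section{Conclusion}
The best detection boundary of the Dirichlet process test for multivariate normality has been found for the class $\mathcal F_K$ and the tunings \eqref{adm}. For $a=n^\beta$ with $0\le\beta<1$, its exponent is $\max\{1/3,(1+\beta)/4\}$. The constant is explicit on both sides of $a\asymp n^{1/3}$, while at the transition only the order $n^{-1/3}$ has been evaluated. The results concern the direction of the evidence, that is, the comparison of $RB$ with one. They do not cover rules that also use the strength of the evidence, or balls of prior probability below $e^{-n_*}$.

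\appendix
\section{Proof of Theorem \ref{small}}
\subsection*{Partitions and endpoint values}
For $\theta\in\{1/3,1/2\}$ put $B_\theta=\int_0^1w^\theta$, so that $B_{1/2}=\pi$ and $\kappa^2=B_{1/3}^3/12$. Use the partition with $\int_{I_j}w^\theta=B_\theta/N$ for all $j$, and write $j'=\min(j,N+1-j)$. Since $w$ is symmetric and $\int_0^tw^\theta\asymp t^{1-\theta}$,
\begin{equation}\label{part}
h_j\asymp\frac1N\Big(\frac{j'}N\Big)^{\theta/(1-\theta)},
\qquad
w(t)=\Big(\frac{B_\theta}{Nh_j}\Big)^{1/\theta}e^{O(1/j')}\le\frac C{j'h_j}.
\end{equation}
The first relation holds for all $j$, and the second for $t\in I_j$ with $1<j<N$. Put $e_j=\int_{I_j}X^2w$ and $v_j=\min(h_j,\sqrt{h_j/a})$. For $0<\sigma\le1/4$ define
\[
E_\sigma=\{|X(t_j)|\le\sigma\min(v_j,v_{j+1})\text{ for }1\le j<N\}.
\]
On $E_\sigma$ we have $|p_j-h_j|\le2\sigma v_j\le h_j/2$, so the sum in \eqref{dens} is at most $N$. Also $\min(\alpha_j,\sqrt{\alpha_j})=av_j$. Since $v_j\asymp v_{j+1}$ and $v_N\le a^{-1/2}$, the box defining $E_\sigma$ has volume at least $(c\sigma)^N\sqrt a\prod_{j\le N}v_j$. Hence
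\begin{equation}\label{pin}
\Pi_a(E_\sigma)\ge(c\sigma)^N\prod_{j=1}^N\frac{av_j^2}{h_j}=(c\sigma)^N\prod_{j=1}^N\min(1,ah_j).
\end{equation}

In every cell, including the two end cells, $h_jw(t_{j-1}+uh_j)\le C/\{j'u(1-u)\}$. Also $E\{P_j(u)-u\}^2=u(1-u)/(1+ah_j)$. By Markov's inequality and \eqref{cell}, there is an event $R_j$ of probability at least $1/2$, depending only on $P_j$, such that
\begin{equation}\label{rough}
e_j\le Cv_j^2/j'\quad\text{on }E_\sigma\cap R_j.
\end{equation}
For the linear part of \eqref{cell} in the end cells, we used $X(0)=X(1)=0$. The bound \eqref{rough} is at most $C/N^3$ if $\theta=1/3$, and at most $C/(aN^2)$ if $\theta=1/2$.

Below, $\tau>0$ is small and fixed, and is sent to zero at the end of each argument.

\subsection*{Upper bound on $\ell_a(\ep)$ in part (i)}
Take $\theta=1/3$ and $N=\lceil(1+\tau)\kappa/\ep\rceil$. Then $\max_jah_j\le Ca\ep\to0$. The beta variable $P_j((\frac12-\sigma,\frac12+\sigma])$ therefore converges in law to a Bernoulli$(2\sigma)$ variable. Eventually it exceeds $1-\sigma$ with probability at least $\sigma$, for every $j$. Impose this event for $1<j<N$, together with $E_\sigma$, $R_1$ and $R_N$. Since $\int_0^1(\mathbf 1\{u>1/2\}-u)^2du=1/12$, equation \eqref{cell} gives $\int_{I_j}X^2\le(1+C\sigma)h_j^3/12$ for $1<j<N$. By \eqref{part} and \eqref{rough},
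\[
\|X\|^2\le(1+C\sigma+o(1))\kappa^2/N^2\le\ep^2
\]
if $\sigma=\sigma(\tau)$ is small. By \eqref{part} and Stirling's formula, $\prod_jh_j\ge(c/N)^N$. Independence and \eqref{pin} show that the imposed events have joint probability at least $(c\sigma^2a/N)^N$. Thus $\ell_a(\ep)\le(1+\tau+o(1))\kappa\ep^{-1}\log(1/(a\ep))$.

\subsection*{Lower bound on $\ell_a(\ep)$ in part (i)}
Choose a step function $0\le\omega\le w^{1/3}$, with $J$ steps, such that $\int\omega\ge(1-\tau)B_{1/3}$. Choose $\sigma\in(0,1)$ with $2\sigma\sup\omega\le\tau B_{1/3}$. Call an atom of $P$ \emph{small} if its mass is at most $\sigma\ep/2$.

Suppose that the small atoms have total mass at most $\sigma$, and that there are $M$ other atoms. These $M$ atoms and the jumps of $\omega$ cut $(0,1)$ into at most $M+J$ open intervals. Let the $i$th have length $l_i$, $P$-mass $m_i$ and $\omega$-value $\omega_i$. Then $\sum m_i\le\sigma$. On this interval $P$ is within $m_i/2$ of a constant, so the integral of $X^2$ over it is at least
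\[
\Big(\sqrt{l_i^3/12}-\tfrac12m_i\sqrt{l_i}\Big)_+^2\ge\frac{(l_i-2m_i)_+^3}{12}.
\]
By H\"older's inequality,
\[
\|X\|^2\ge\frac{\{\sum_i\omega_i(l_i-2m_i)_+\}^3}{12(M+J)^2}\ge\frac{(1-2\tau)^3\kappa^2}{(M+J)^2}.
\]
At most $\tau/\ep$ atoms have mass above $\ep/\tau$. Therefore, for small $\ep$, the event $\|X\|\le\ep$ implies one of the following.
\begin{enumerate}
\item[(a)] The small atoms have total mass above $\sigma$.
\item[(b)] At least $M_0=(\kappa-5\tau)/\ep$ atoms have mass in $(\sigma\ep/2,\ep/\tau]$.
\end{enumerate}

The event $a\le|\gamma|\le2a$ is independent of $P$ and has probability at least $c$ for all $a\ge1$. We may thus intersect (a) and (b) with it at the cost of a constant factor. Put $\eta=a\ep$. In case (a), the jumps of $\gamma$ of size at most $\sigma\eta$ sum to more than $\sigma a$. Chernoff's bound with $\lambda=\log(1/\eta)/(\sigma\eta)$ bounds the probability of this by
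\[
\exp\Big\{-\lambda\sigma a+a\int_0^{\sigma\eta}\frac{e^{\lambda y}-1}y\,dy\Big\}
\le\exp\Big\{-\frac1\ep\log\frac1\eta+\frac1\ep\Big\}.
\]
In case (b), at least $M_0$ jumps lie in $(\sigma\eta/2,2\eta/\tau]$. Their number is Poisson with mean at most $a\log(4/(\sigma\tau))$. The probability is therefore at most
\[
\Big(\frac{ea\log(4/(\sigma\tau))}{M_0}\Big)^{M_0}=\exp\Big\{-\frac{\kappa-5\tau-o(1)}\ep\log\frac1\eta\Big\}.
\]
Since $\kappa<1$, part (i) follows.

\subsection*{Upper bound on $\ell_a(\ep)$ in part (ii)}
Let $\Psi(z)=\Pr(\int_0^1\mathbb B^2\le z)$. We use the classical relation $-\log\Psi(z)\sim1/(8z)$ as $z\to0$ \cite{AD}.

Fix a small $z>0$. Take $\theta=1/2$, $\sigma=z$ and $N=\lceil(1+\tau)\pi^2z/(a\ep^2)\rceil$, so that $N\to\infty$ and $N/a\to0$. Uniformly over the cells with $j'>z^2N$, we have $ah_j\to\infty$. In these cells impose
\[
ah_j\int_0^1\{P_j(u)-u\}^2du\le z,
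\]
which has probability $\Psi(z)+o(1)$. In the other cells, of which there are at most $2z^2N$, impose $R_j$. Impose $E_\sigma$ as well.

In a cell of the first kind, $v_j^2=h_j/a$ and $p_j\sim h_j$. So \eqref{cell} and \eqref{part} give $e_j\le\pi^2(z+\sqrt z+o(1))^2/(aN^2)$. Together with \eqref{rough}, this yields
\[
\|X\|^2\le(1+C\sqrt z+o(1))\frac{\pi^2z}{aN}\le\ep^2
\]
if $z$ is small in terms of $\tau$. Since $h_j\asymp j'/N^2$, we have $\sum_j\log_+(1/(ah_j))\le CN^2/a=o(N)$. By \eqref{pin} and independence,
\[
\limsup a\ep^2\ell_a(\ep)\le(1+\tau)\pi^2z\{\log(C/z)-\log\Psi(z)\}.
\]
The right side tends to $(1+\tau)\pi^2/8$ as $z\to0$.

\subsection*{Lower bound on $\ell_a(\ep)$ in part (ii)}
Fix $z>0$, and take $\theta=1/2$ and $N=\lfloor\pi^2z/(a\ep^2)\rfloor$. Consider only the cells with $j'>\tau N$. There are at least $(1-2\tau)N$ of them, and $ah_j\to\infty$ uniformly over them. Let $V_j$ be $ah_j$ times the squared $L^2[0,1]$ distance from $P_j$ to the affine functions. The $V_j$ are independent and converge in law to $V$, the squared distance from $\mathbb B$ to the affine functions.

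If $p_j\ge(1-\tau)h_j$, then \eqref{cell} gives $\int_{I_j}X^2\ge(1-\tau)^2h_j^2V_j/a$. Otherwise $X(t_{j-1})>\tau h_j/2$ or $X(t_j)<-\tau h_j/2$. Since $X(t)+t$ is nondecreasing, we then have $\int_{I_j}X^2\ge\tau^3h_j^3/24$. In both cases, by \eqref{part}, eventually
\[
e_j\ge\frac{\pi^2W_j}{aN^2},\qquad W_j=(1-\tau)^3\min(V_j,\tau^3ah_j/24).
\]
Thus $\|X\|\le\ep$ implies $\sum_jW_j\le Nz$. For every $\lambda>0$, Chernoff's bound gives
\begin{equation}\label{cher}
\liminf a\ep^2\ell_a(\ep)\ge\pi^2z\big\{-\lambda z-(1-2\tau)\log Ee^{-(1-\tau)^3\lambda V}\big\}.
\end{equation}
The covariance operator of $\mathbb B$ has eigenvalues $(\pi k)^{-2}$. By the min-max principle, its compression to a subspace of codimension two has $k$th eigenvalue at least $(\pi(k+2))^{-2}$. The product formula for $\sinh$ then gives, as $\lambda\to\infty$,
\[
Ee^{-\lambda V}\le\prod_{k\ge3}\Big(1+\frac{2\lambda}{\pi^2k^2}\Big)^{-1/2}=\exp\big\{-(1+o(1))\sqrt{\lambda/2}\big\}.
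\]
Put $\lambda=1/(8z^2)$ in \eqref{cher}, and let $z\to0$ and then $\tau\to0$. The resulting lower bound is $\pi^2(-1/8+1/4)=\pi^2/8$.

\section{Proof of Lemma \ref{data}}
By affine invariance, assume that the observations are the standardized vectors $Z_i$. Put $\eta_n=\sqrt{\log n/n}$ and $Tz=S^{-1/2}(z-\bar Z)$, so that $x_i=F_{(m)}(|TZ_i|^2)$. Fourth moments are bounded over $\mathcal F_K$. By Chebyshev's inequality, $\bar Z$ and $S-I$ have norms at most $\eta_n$ with probability $1-O(1/\log n)$. Then
\begin{equation}\label{aff}
|Tz-z|+|T^{-1}z-z|\le C\eta_n(1+|z|)\quad\text{for all }z,\qquad \det S=1+O(\eta_n).
\end{equation}

With probability tending to one, $\max_i|Z_i|\le C\sqrt{\log n}$. Conditioning on the other observations shows that $Z_i-\bar Z$ has density at most $C$. Hence $\min_i|Z_i-\bar Z|\ge n^{-2}$ with probability $1-O(1/n)$. These bounds and \eqref{aff} prove (i).

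As the invertible affine map $T$ and the interval $I$ vary, the sets $A_{T,I}=\{z:F_{(m)}(|Tz|^2)\in I\}$ are differences of ellipsoids. They form a Vapnik-Chervonenkis class whose dimension depends only on $m$. For such a class, the relative deviation inequalities \cite[Theorem 5.1]{BBL} imply that, with probability $1-O(1/n)$, every set $A$ in the class has empirical frequency within $C(\eta_n\sqrt{F(A)}+\eta_n^2)$ of $F(A)$. In particular, for our random $T$ and all $I$,
\begin{equation}\label{vc}
|G_n(I)-F(A_{T,I})|\le C\Big(\eta_n\sqrt{F(A_{T,I})}+\eta_n^2\Big).
\end{equation}
Let $\Omega_n$ be the intersection of the events above.

By \eqref{aff}, the symmetric difference of $\{|Tz|\le r\}$ and $\{|z|\le r\}$ lies in the shell $\big||z|-r\big|\le C\eta_n(1+r)$. This shell has normal probability at most $C\eta_n$, uniformly in $r$. Hence $\sup_t|G_n(t)-G_F(t)|\le C\eta_n$. Now $\int_{J_n}w\le C\log n$, and outside $J_n$ we have $|G_n(t)-G_F(t)|\le K\min(t,1-t)$. This proves (ii).

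Under the hypothesis of (iii), the image of $F$ under $T$ has density $f_Z(T^{-1}y)\sqrt{\det S}$. By \eqref{aff}, this equals $\phi_m(y)\{1+O(\vartheta+\eta_n\log n)\}$ for $|y|\le C\sqrt{\log n}$. For $C$ large, both densities have mass at most $1/n$ outside this ball. Since $\eta_n\log n\le\vartheta$, we get $\big|F(A_{T,I})-|I|\big|\le C\vartheta|I|+2/n$. With \eqref{vc}, this proves (iii).

\section{Proof of Lemma \ref{post}}
Here $\alpha=aU+nG_n$, $A=a+n$ and $\bar G=\alpha/A$. All probabilities are conditional on the data.

\subsection*{Part (i)}
Outside $J_n$, Lemma \ref{data}(i) gives $\bar G(t)(1-\bar G(t))\le\min(t,1-t)$. Hence
\[
E\|P-\bar G\|^2=\frac1{A+1}\int_0^1\bar G(1-\bar G)w\le\frac{C\log n}n,
\]
and so
\begin{equation}\label{conc}
\Pi_a(\|P-\bar G\|\le\delta_n\,|\,x)\ge1-C/\log n.
\end{equation}
Since $\|\bar G-U\|\le\|G_n-U\|\le\Delta(F)+C\delta_n$, the claim follows.

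\subsection*{Part (ii)}
Put $D=\|G_n-U\|$. By Lemma \ref{data}(ii) and \eqref{size}, $D-\ep\ge(1-o(1))s$, and thus $D\le C(D-\ep)$. Let $v=(G_n-U)/D$ and
\[
f(y)=\int_0^1(\mathbf 1\{y\le t\}-t)\,v(t)w(t)\,dt.
\]
Outside $J_n$ we have $|v|w\le2/D$. So $f$ is Lipschitz with $f'=-vw$, and the Cauchy-Schwarz inequality on $J_n$ gives $\sup|f|\le\int|v|w\le C\sqrt{\log n}$.

For every probability $Q$ on $(0,1)$, we have $\int f\,dQ=\int(Q-U)vw$. Thus $\int f\,dU=0$ and $\int f\,dG_n=D$, while $\int f\,dP\le\ep$ whenever $\|P-U\|\le\ep$. By the Cauchy-Schwarz inequality,
\[
\int f^2dU=\iint_{y<z}\{f(z)-f(y)\}^2dy\,dz
\le\iint_{y<z}(z-y)\int_y^zf'^{\,2}\,dt\,dy\,dz=\frac12\int_0^1\frac{f'^{\,2}}w=\frac12.
\]
Integration by parts gives $\int f^2\,d(G_n-U)=2D\int fv^2w$. Since $D\ge\ep$, it follows that
\[
\int(f-\ep)^2dG_n\le\int f^2dG_n\le\tfrac12+CD\sqrt{\log n}.
\]
On the ball, $\int(f-\ep)\,d\gamma\le0$. Apply Markov's inequality and \eqref{lap} to the function $2s(f-\ep)$, which is uniformly $o(1)$. This gives
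\begin{align*}
\ell_a(\ep\,|\,x)&\ge\int\log\{1+2s(f-\ep)\}\,d\alpha\\
&\ge2ns(D-\ep)-(1+o(1))ns^2\big(1+CD\sqrt{\log n}\big)-Cas^2.
\end{align*}
Since $s\sqrt{\log n}\to0$, $D\le C(D-\ep)$ and $a=o(n)$, the last line is at least $(1-o(1))ns^2$.

\subsection*{Part (iii)}
We use the multiplicative quasi-invariance of the gamma process \cite{TVY}. Put $\xi=-s\psi'$. By \eqref{lap}, the law $\mathbb Q$ of the random measure $(1+\xi)\gamma$ has density
\[
\exp\Big\{\int\frac{\xi}{1+\xi}\,d\gamma-\int\log(1+\xi)\,d\alpha\Big\}
\]
with respect to the law $\mathbb P$ of $\gamma$. Since $\|\bar G-U\|\to0$ and $A\sim n$, its Kullback-Leibler divergence from $\mathbb P$ is
\[
KL=\int\{\xi-\log(1+\xi)\}\,d\alpha=(1+o(1))\frac{ns^2}2\int_0^1\psi'^{\,2}.
\]

Let $\widetilde P$ be the normalization of $(1+\xi)\gamma$, and let $X=P-U$. Integration by parts gives
\[
\widetilde P-U=\frac{X-s\psi-sR}{1+s\int_0^1X\psi''},\qquad
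R(t)=\psi'(t)X(t)-(1-t)\int_0^tX\psi''+t\int_t^1X\psi''.
\]
We have $\int_0^t|X|\le t\|X\|$ and $\int_t^1|X|\le(1-t)\|X\|$, so $\|R\|\le C\|X\|$.

By \eqref{size}, $(a/n)\Delta(F)\le C/\sqrt n$. Hence $\|\bar G-G_F\|\le C\delta_n$. On the event in \eqref{conc}, it follows that $\|X-(G_F-U)\|\le C\delta_n$ and $\|X\|\le2\rho_n$. Since $\rho_n^2=o(\delta_n)$, on this event
\[
\|\widetilde P-U\|\le\|X-s\psi\|+O(\rho_n^2)\le\|G_F-U-s\psi\|+C_1\delta_n\le\ep.
\]
The event $\mathcal E$ that the normalized measure lies in the ball thus has $\mathbb Q(\mathcal E)=1-o(1)$. The entropy inequality $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le KL+\log2$ completes the proof.

\subsection*{Part (iv)}
Use $N$ equal cells of length $h=1/N$, and put $\beta=\sqrt{h\log n/n}$. The hypotheses give $\vartheta h\le\beta$, $(\log n)/n\le\beta$ and $\beta=o(h)$. By Lemma \ref{data}(iii),
\begin{equation}\label{mod}
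\big|\bar G(I)-|I|\big|\le C\beta\quad\text{for every interval with }|I|\le h.
\end{equation}
In particular, $\alpha_j\ge nh/2\ge1$. Let $\mathcal E$ be the event that $|X(t_j)|\le1/n$ for all $j$. On $\mathcal E$ we have $|p_j-h|\le2/n$, and the sum in \eqref{dens} is at most $CNn\beta^2/h=CN\log n$. Therefore $\mathcal E$ has probability at least $\exp(-CN\log n)$.

On $\mathcal E$, the piecewise linear part of \eqref{cell} has squared norm at most $C(\log n)/n^2$. The remaining part is at most $2|W|$ in absolute value, where
\[
W(t_{j-1}+uh)=h\{P_j(u)-u\}.
\]
By \eqref{mod}, $|EP_j(u)-u|\le C\beta/h$, and $\operatorname{Var}P_j(u)\le2/(nh)$. Thus $EW(t)^2\le C\beta^2$ for all $t$. For $t\le n^{-C_0}$ and $u=t/h$, we have $\bar G(t)\le t$, so
\[
EW(t)^2\le h^2\{EP_1(u)+u\}\le Cht.
\]
The symmetric bound holds near $1$. Hence $E\|W\|^2\le C\beta^2\log n=C\delta_n^2/N$. The process $W$ is independent of $\mathcal E$. By Markov's inequality, conditionally on $\mathcal E$ we have $\|X\|\le C_1\delta_n/\sqrt N$ with probability at least $1/2$, provided $C_1$ is large enough. This proves (iv).

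\end{document}
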